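# Which Relaxations Can Be Folded?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Raghavendra and Steurer showed that the variables of any constraint satisfaction problem (CSP) instance can be merged into a constant number of classes so that, after a few constraints are discarded, the value of the basic semidefinite program (SDP) is nearly preserved. We ask which stronger relaxations admit such *foldings*.

For Max Cut we give an unconditional answer. Take any valid linear inequality that the basic SDP does not imply, such as the triangle inequality, and impose it on all tuples of vertices. The number of classes needed in the worst case then jumps from a constant to a linear function of the number of vertices. Eliminating an η fraction of the vertices can cost Ω(η), which is the order of the loss from simply merging the lightest ones. The same holds for sum-of-squares relaxations of every fixed degree at least 4.

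For general CSPs, assuming the Unique Games Conjecture and P ≠ NP, we show that a polynomial-time relaxation with constant-size foldings cannot beat the basic SDP on any instance. Here relaxations are required to be closed under pullbacks and disjoint unions. For the SDP with Sherali–Adams constraints, no complexity assumption is needed.

*Keywords—* semidefinite programming, variable folding, triangle inequalities, sum of squares, constraint satisfaction problem.

## 1. Introduction

Many approximation algorithms replace their input by a small model of it. For a CSP the simplest models are quotients, and an algorithm that uses them has two stages.

*Folding:* Given an instance $\mathcal P$ on a variable set $V$, choose a map $\phi:V\to[m]$ and identify variables with the same image. Call the resulting instance $\mathcal P/\phi$.

*Unfolding:* Solve $\mathcal P/\phi$, by exhaustive search if $m$ is small, and give each variable the value of its class.

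Frieze and Kannan [5] obtained constant-size models of dense instances from a regularity lemma. Raghavendra and Steurer [15] handled arbitrary instances by asking the folding to preserve the value of the basic SDP. They project the SDP vectors to constant dimension, discard the constraints that the projection damages, and merge nearby vectors. The resulting rounding scheme attains the integrality gap of every CSP up to an arbitrarily small error.

Their argument relies on the basic SDP tying vectors together only inside constraints of the instance. Stronger relaxations restrict every small tuple of vectors, and these restrictions cannot be discarded. The authors of [15] note that their dimension reduction may therefore not extend to the relaxation of Arora, Rao and Vazirani [2].

This suggests a broader question, since a folding need not come from dimension reduction. For example, the true optimum over an alphabet of size $q$ is preserved by folding onto $q$ variables along an optimal assignment. So both ends of the usual SDP hierarchies admit constant-size foldings. Does anything in between?

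We know of two related lines of work. Magen and Moharrami [12] rule out dimension reduction under the triangle inequalities when all distances must be preserved multiplicatively. A folding has much more freedom: it preserves one number, additively, and may use an entirely new solution. Barak, Hardt, Holenstein and Steurer [3] ask which relaxations survive passing to a random induced subinstance. The basic SDP does, while stronger SDPs fail to for certain CSPs other than Max Cut. Those results concern subinstances and give no bound on the size of quotients.

### 1.1. Results

Consider an inequality $I$ on $\ell$ unit vectors,
$$\sum_{a,b\in[\ell]}A_{ab}\langle v_a,v_b\rangle\le\beta .$$
We call $I$ *nontrivial* if it holds for all $v_1,\dots,v_\ell\in\{\pm1\}$ but fails for some unit vectors. An example is the triangle inequality $\langle v_1,v_2\rangle+\langle v_2,v_3\rangle-\langle v_1,v_3\rangle\le1$.

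Let $\mathrm{sdp}_I$ be the value of the Goemans–Williamson relaxation [6] with $I$ imposed on every $\ell$-tuple of vertices, repetitions included. Let $\mathrm{sos}_D$ be the degree-$D$ sum-of-squares value. Graphs are weighted, with total weight 1, and $D$ is always even.

**Theorem 1.1:** For every nontrivial inequality $I$ there are $\varepsilon,\delta>0$ and arbitrarily large Max Cut instances $G$, on $N$ vertices, such that
$$\mathrm{sdp}_I(G/\phi)\le \mathrm{sos}_D(G)-\varepsilon$$
for every folding $\phi$ onto at most $\delta N$ vertices and every $D\le N/\log^7N$.

The folded solution has to obey only one inequality, while the original value is attained by a solution of nearly linear degree. The theorem therefore applies to all relaxations in between.

**Corollary 1.2:** Let $R$ be a function on Max Cut instances with $\mathrm{sos}_D\le R\le\mathrm{sdp}_I$ for some fixed $D$ and some nontrivial $I$. There is $c>0$ with the following property. For every $\eta\in(0,1)$ there are arbitrarily large instances $G$ such that $R(G/\phi)\le R(G)-c\eta$ for every folding onto at most $(1-\eta)|V(G)|$ vertices.

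The corollary covers $\mathrm{sdp}_I$ itself and $\mathrm{sos}_D$ for every fixed $D\ge4$. For these it is tight up to the constant $c$: moving the $\lceil\eta N\rceil$ vertices of least weighted degree onto another vertex loses at most $2\eta+2/N$.

Theorem 1.1 also shows that two features of the construction in [15] are unavoidable.

**Corollary 1.3:**
1) On the instances of Theorem 1.1, every $\mathrm{sdp}_I$ solution of value greater than $\mathrm{sdp}_I(G)-\varepsilon/2$ has dimension $\Omega(\log N)$.
2) For some Boolean CSP of arity 3, preserving the *basic* SDP value to within a small absolute constant, without discarding constraints, can require linearly many classes.

With slightly fewer classes, folding can erase the whole integrality gap.

**Theorem 1.4:** For every $\varepsilon>0$ there are $\delta>0$ and arbitrarily large Max 2-Lin(2) instances $G$, on $N$ variables, with $\mathrm{opt}(G)\ge11/16$ and $\mathrm{sos}_D(G)\ge3/4$ for all $D\le N/\log^7N$, such that
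$$\mathrm{sos}_{24}(G/\phi)\le 11/16+\varepsilon$$
for every folding onto at most $\delta N/\log N$ variables.

For a general CSP, a *relaxation* is a family of pseudo-solutions that contains the true solutions and is closed under pullbacks and disjoint unions (Section 6). It is *tractable* if its value can be approximated to any constant additive error in polynomial time. Write $\mathrm{SA}^+_r$ for the basic SDP with $r$ rounds of Sherali–Adams constraints, and put
$$R_m(\mathcal P)=\max_{\phi:V\to[m]}R(\mathcal P/\phi).$$
We say that $R$ *folds* if $\sup_{\mathcal P}\,(R(\mathcal P)-R_m(\mathcal P))\to0$ as $m\to\infty$.

**Theorem 1.5:** Let $R$ be a relaxation of a CSP of arity $k$ over $[q]$. Suppose that either

(i) $R=\mathrm{SA}_r^+$ for a fixed $r\ge\max(k,2)$, or

(ii) $R$ is tractable, the Unique Games Conjecture holds, and $\mathrm P\ne\mathrm{NP}$.

Then for every instance $\mathcal G$, every $m$ and every $\varepsilon>0$, there is an instance $\mathcal P$ with
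$$R(\mathcal P)\ge\mathrm{sdp}(\mathcal G)-\varepsilon\qquad\text{and}\qquad R_m(\mathcal P)\le R(\mathcal G)+\varepsilon .$$

Thus whatever $R$ gains over the basic SDP on one instance, it loses to folding on another. A proof of the Unique Games Conjecture appears in the preprint [13]. We keep the conjecture as a hypothesis so that the dependence is visible.

Define $S_R(c)=\inf\{R(\mathcal G):\mathrm{sdp}(\mathcal G)\ge c\}$, with $\inf\emptyset=\infty$.

**Corollary 1.6:** Assume the hypotheses of Theorem 1.5.
1) If $R$ folds, then $R\ge\mathrm{sdp}$ on every instance.
2) If $R\le\mathrm{sdp}$ on every instance, then for $m\ge\exp(\mathrm{poly}(kq/\varepsilon))$,
$$S_R(c-\varepsilon)-\varepsilon\ \le\ \inf_{R(\mathcal P)\ge c}R_m(\mathcal P)\ \le\ S_R(c+\varepsilon)+\varepsilon .$$

The lower bound in part 2 is attained by the folding of [15], which looks only at the basic SDP. So that folding is optimal in the worst case, among constant-size foldings, for all these relaxations at once.

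Our linear lower bound is specific to Max Cut and to CSPs containing it. For a general CSP we rule out only foldings of constant size.

## 2. Proof Overview

Take $p$ variables $x_j$, called *hubs*, and $n\approx p\log^2p$ variables $y_i$, called *leaves*. Each leaf is rewarded for correlating with a random form
$$L_i=\tfrac12(\pm x_{j_1}\pm x_{j_2}\pm x_{j_3}\pm x_{j_4}).$$
This form equals $\pm1$ exactly when a certain parity constraint holds. Sum of squares cannot refute a sparse random system of such constraints, so it may set $y_i=L_i$ for every $i$. In the corresponding vector solution, each leaf sits exactly at a signed sum of hub vectors.

One cannot place a feasible vector at *every* such sum. If $a,b,c$ are orthogonal with squared length $1/2$, then $a+b$, $a+c$, $c-b$ violate the triangle inequality. The instance avoids this obstruction because it contains only a sparse sample of the possible sums.

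Folding brings the obstruction back. Suppose that $\delta n$ vectors approximate the $n$ sampled sums. Replace each vector by the sample closest to it among those it serves. This describes the approximation using only $\delta n$ of the samples, and so short a description must also work for fresh sums. The hub vectors are chosen by an adversary, but there are few enough hubs for a union bound. So the folded solution approximates a typical sum among all possible ones, which the inequality forbids.

For a general inequality, we replace the coefficients $\pm\frac12$ by the Fourier coefficients of a random Boolean function. These look Gaussian, so their rearrangements approximate any fixed Gram matrix of unit vectors, including one that violates $I$.

Several ingredients are borrowed. Gadgets over the Hadamard predicate are used by Håstad, Huang, Manokaran, O'Donnell and Wright [8], and the values $3/4$ and $11/16$ go back to Håstad [7]. Generalizing from a small subsample is the compression argument of Littlestone and Warmuth [11]. Our passage through a nearby sample resembles the three-step decoding in [3]. That triangle inequalities are effective on a sufficiently complete geometric instance is familiar from [3], [4].

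For Theorem 1.5 we extend an observation of [3], that the basic SDP can be approximated by a CSP over a larger constant alphabet. The same is true of $R_m$ for any relaxation $R$. An instance on which $R$ beats the basic SDP is an integrality gap for this larger CSP, so the reductions of [14], [16] apply to it.

## 3. Preliminaries

### 3.1. Constraint Satisfaction Problems

A CSP $\Lambda$ is a finite family of $[0,1]$-valued payoff functions of arity at most $k$ over $[q]$. A *constraint* applies a payoff to a tuple of variables. Repeated variables, and hence loops, are allowed, and such a constraint is read as a payoff of smaller arity. An *instance* is a probability distribution over constraints, and $\mathrm{opt}$ is the largest expected payoff of an assignment.

In Max 2-Lin(2), the variables take values $\pm1$ and an edge $ij$ with sign $s$ pays $\frac12(1+s\,x_ix_j)$. Max Cut is the case where every sign is $-1$. In a solution by unit vectors, the edge pays $\frac12(1+s\langle v_i,v_j\rangle)$.

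### 3.2. SDP Relaxations

The basic SDP has a unit vector $v_0$, vectors $v_{i,a}$ for $i\in V$ and $a\in[q]$, and a distribution over local assignments for each constraint of the instance. For variables $i,j$ in that constraint it requires
$$\langle v_{i,a},v_{j,b}\rangle=\Pr\{x_i=a,\,x_j=b\},\qquad \langle v_{i,a},v_0\rangle=\Pr\{x_i=a\}.\tag{1}$$
Its value $\mathrm{sdp}(\mathcal P)$ is the maximum expected local payoff. For Max Cut it equals the Goemans–Williamson value. The relaxation $\mathrm{SA}_r^+$ has a distribution satisfying (1) on every set of at most $r$ variables, and these distributions agree on intersections.

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$. It satisfies $\tilde{\mathbb E}1=1$, vanishes on multiples of each $x_i^2-1$, and is nonnegative on squares. Maximizing the payoff over these functionals gives $\mathrm{sos}_D$. The moments $\tilde{\mathbb E}x_ix_j$ are inner products of unit vectors.

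On any $D/2$ variables, $\tilde{\mathbb E}$ agrees with a true distribution, because the indicator of an assignment equals its own square. Hence $\mathrm{sos}_{2\ell}\le\mathrm{sdp}_I$. For the triangle inequality degree 4 suffices, since its slack is a quadratic polynomial with values in $\{0,4\}$.

We use three known theorems.

**Theorem 3.1** ([15, Theorem 4.2]): For every instance $\mathcal P$ and $\varepsilon>0$, there are an instance $\mathcal P'$ with $\|\mathcal P-\mathcal P'\|_1\le\varepsilon$ and a folding $\phi$ onto $\exp(\mathrm{poly}(kq/\varepsilon))$ variables such that $\mathrm{sdp}(\mathcal P'/\phi)\ge\mathrm{sdp}(\mathcal P)-\varepsilon$.

**Theorem 3.2** ([10, Theorem 1.2 and Remark 1.3]): Fix a predicate $H\subsetneq\{\pm1\}^d$ that supports a pairwise uniform distribution. Draw $\Delta p$ constraints on $p$ variables, where $\Delta\ge2$, each applying $H$ to $d$ distinct random variables with random signs. With high probability, some pseudo-expectation of degree $\Omega(p/(\Delta^2\log\Delta))$ gives the indicator of every constraint the value 1.

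**Theorem 3.3** ([14], [16]): Suppose a CSP $\Gamma$ has an instance with $\mathrm{sdp}\ge c$ and $\mathrm{opt}\le s$, and let $0<\varepsilon<(c-s)/2$.
1) For every fixed $r$ at least the arity and at least 2, some $\Gamma$-instance has $\mathrm{SA}_r^+\ge c-\varepsilon$ and $\mathrm{opt}\le s+\varepsilon$.
2) Under the Unique Games Conjecture, it is NP-hard to distinguish $\Gamma$-instances with $\mathrm{opt}\ge c-\varepsilon$ from those with $\mathrm{opt}\le s+\varepsilon$.

## 4. Folding Max Cut

We first derive the two corollaries of Theorem 1.1.

*Proof of Corollary 1.2:* Take $\varepsilon,\delta$ from Theorem 1.1, with $\delta<1$, and put $c=\varepsilon/(1+\ln(1/\delta))$. Suppose that every sufficiently large instance can be folded onto at most a $1-\eta$ fraction of its vertices with loss less than $c\eta$.

Apply this repeatedly to a large $G$ from Theorem 1.1, until at most $\delta N$ vertices remain. This takes at most $(1+\ln(1/\delta))/\eta$ steps, so the composite folding $\phi$ loses less than $\varepsilon$. However,
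$$R(G/\phi)\le\mathrm{sdp}_I(G/\phi)\le\mathrm{sos}_D(G)-\varepsilon\le R(G)-\varepsilon,$$
a contradiction. ∎

*Proof of Corollary 1.3:* For part 1, let the solution lie in $\mathbb R^h$. A maximal $\varepsilon/2$-separated subset of its vectors has at most $(1+4/\varepsilon)^h$ elements. Moving each vector to the nearest element preserves $I$ and loses at most $\varepsilon/2$. This gives a folding of value greater than $\mathrm{sdp}_I(G)-\varepsilon\ge\mathrm{sos}_{2\ell}(G)-\varepsilon$. Hence $(1+4/\varepsilon)^h>\delta N$.

For part 2, let $I$ be the triangle inequality and put $\tau=\varepsilon/4$. Let $\mathcal P$ give weight $1-\tau$ to $G$ and spread weight $\tau$ over not-all-equal constraints on all triples. Then $\mathrm{sdp}(\mathcal P)\ge(1-\tau)\,\mathrm{sos}_6(G)$.

In $\mathcal P/\phi$, any three distinct classes still share a constraint. So the unit vectors $v_{i,1}-v_{i,-1}$ of a feasible solution satisfy $I$, and
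$$\mathrm{sdp}(\mathcal P/\phi)\le(1-\tau)\,\mathrm{sdp}_I(G/\phi)+\tau .$$
With at most $\delta N$ classes, the loss is at least $(1-\tau)\varepsilon-\tau\ge\varepsilon/2$. ∎

We now describe the instances behind Theorems 1.1 and 1.4.

**Construction of the instances**

*Weights:* Fix $d=2^t\ge4$ and $f:\mathbb F_2^t\to\{\pm1\}$. Write $f=\sum_\alpha w_\alpha\chi_\alpha$ in the Fourier basis. Then $\|w\|_2=1$ and $W:=\|w\|_1\le\sqrt d$.

*Scopes:* Let $n\to\infty$ and $p=\lfloor n/\log^2n\rfloor$. A *scope* $\omega=(j_\alpha,s_\alpha)_{\alpha\in\mathbb F_2^t}$ consists of $d$ distinct indices in $[p]$ and $d$ signs. Its linear form is
$$L_\omega(x)=\sum_\alpha w_\alpha s_\alpha x_{j_\alpha}.$$
Draw $n$ independent uniform scopes $\omega_1,\dots,\omega_n$, and write $L_i=L_{\omega_i}$.

*The Max 2-Lin(2) instance:* There are $p$ hubs and $n$ leaves. For each $\alpha$, join leaf $i$ to the hub $j_\alpha$ of $\omega_i$ by an edge of weight $|w_\alpha|/n$ and sign $s_\alpha\,\mathrm{sign}(w_\alpha)$. After normalizing the weights, hub vectors $\theta=(\theta_j)$ and leaf vectors $(y_i)$ have value $\frac12+\frac{Q}{2W}$, where
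$$Q=\frac1n\sum_{i}\langle y_i,L_i(\theta)\rangle .$$

*The Max Cut instance:* Replace hub $j$ by two vertices $j^+,j^-$. An edge of sign $s$ from leaf $i$ to hub $j$ becomes a cut edge of the same weight from $i$ to $j^{-s}$. Let $\pi_j$ be the total unnormalized weight at hub $j$, so that $\sum_j\pi_j=W$. Join $j^+$ to $j^-$ with weight $\lambda\pi_j$, where $\lambda$ is a constant chosen later. Finally, divide all weights by $(1+\lambda)W$.

### 4.1. The Unfolded Solution

**Lemma 4.1:** With high probability, there is a pseudo-expectation on $(x,y)$ of degree at least $2n/\log^7n$ with $\tilde{\mathbb E}[y_iL_i(x)]=1$ for all $i$.

*Proof:* Let $H=\{\pm(\chi_\alpha(a))_\alpha:a\in\mathbb F_2^t\}$. The uniform distribution on $H$ is pairwise uniform. If $(s_\alpha x_{j_\alpha})_\alpha\in H$, then $L_\omega(x)=\pm f(a)\in\{\pm1\}$.

Let $h_i$ be the indicator that this constraint fails for $\omega_i$. Theorem 3.2 gives a pseudo-expectation on $x$ of degree $D_0=\Omega(n/(\log^6n\,\log\log n))$ with $\tilde{\mathbb E}h_i^2=\tilde{\mathbb E}h_i=0$. By Cauchy–Schwarz, $\tilde{\mathbb E}[h_ig]=0$ whenever $\deg g\le D_0/2$.

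On the cube, $L_i^2-1=h_i\,(L_i^2-1)$. So $\tilde{\mathbb E}[(L_i^2-1)g]=0$ whenever $\deg g\le D_0/2-2$. The linear substitution $y_i=L_i(x)$ therefore defines a pseudo-expectation of any even degree up to $D_0/2$, and $\tilde{\mathbb E}[y_iL_i]=\tilde{\mathbb E}L_i^2=1$. ∎

### 4.2. Choice of Weights

Scale $I$ so that $\sum_{a,b}|A_{ab}|=1$. The next lemma follows from the central limit theorem and is proved in Appendix 7.1.

**Lemma 4.2:** If $I$ is nontrivial, then for some $d$, $f$ and $\kappa\in(0,1]$ there are coordinate permutations $u_1,\dots,u_\ell$ of $w$ with
$$\sum_{a,b}A_{ab}\langle u_a,u_b\rangle\ge\beta+\kappa .$$

### 4.3. Fresh Scopes

From now on, $\theta$ is any $p$-tuple in the unit ball of a Euclidean space, and $Y$ is a finite nonempty set of unit vectors in the same space. We write $\mathbb E$ for expectation over a fresh uniform scope $\omega$, and $\hat{\mathbb E}$ for the average over $\omega_1,\dots,\omega_n$. Define
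$$\rho=\big(\mathbb E\,\mathrm{dist}(L_\omega(\theta),Y)^2\big)^{1/2},\qquad \hat\rho=\big(\hat{\mathbb E}\,\mathrm{dist}(L_\omega(\theta),Y)^2\big)^{1/2}.$$

**Lemma 4.3:** Let $w,\kappa$ be as in Lemma 4.2. If every $\ell$-tuple from $Y$ satisfies $I$, then $\rho\ge\kappa/4$.

*Proof:* Draw one uniform scope and put $z_a=\sum_\alpha u_{a,\alpha}s_\alpha\theta_{j_\alpha}$. The positions of a scope are exchangeable, so each $z_a$ is distributed as $L_\omega(\theta)$. The signs are independent, so
$$\mathbb E\langle z_a,z_b\rangle=\sigma^2\langle u_a,u_b\rangle,\qquad\text{where }\ \sigma^2=\frac1p\sum_j\|\theta_j\|^2\le1 .$$

Let $y_a$ be a point of $Y$ nearest to $z_a$. As random vectors, $y_a$, $z_a$ and $y_a-z_a$ have $L^2$ norms $1$, $\sigma$ and $\rho$. Hence
$$1-\sigma^2\le2(1-\sigma)\le2\rho,\qquad |\mathbb E\langle y_a,y_b\rangle-\mathbb E\langle z_a,z_b\rangle|\le2\rho .$$
It follows that $|\mathbb E\langle y_a,y_b\rangle-\langle u_a,u_b\rangle|\le4\rho$. Taking the expectation of $I$ for the tuple $(y_1,\dots,y_\ell)$ gives $\beta\ge\beta+\kappa-4\rho$. ∎

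### 4.4. Small Solutions Generalize

It remains to pass from the sampled scopes to fresh ones. We prove the following theorem in Section 5.

**Theorem 4.4 (Generalization):** Fix $w$ and $\eta\in(0,1)$. There is $\delta>0$ such that, with high probability, the following hold simultaneously for all $\theta$ and $Y$, in all dimensions.
1) $\hat{\mathbb E}\|L_\omega(\theta)\|^2\le1+\eta$.
2) If $|Y|\le\delta n/\log n$, then $\hat{\mathbb E}\max_{y\in Y}\langle y,L_\omega(\theta)\rangle\le\mathbb E\max_{y\in Y}\langle y,L_\omega(\theta)\rangle+\eta$.
3) If $|Y|\le\delta n$, then $\rho\le3\hat\rho+\eta$.

### 4.5. Proofs of Theorems 1.1 and 1.4

In both proofs, fix scopes for which Lemma 4.1 and Theorem 4.4 hold. The instances have between $n$ and $2n$ vertices, so it suffices to halve the $\delta$ of Theorem 4.4.

*Proof of Theorem 1.1:* Take $w,\kappa$ from Lemma 4.2, and set $\eta=\kappa^2/1152$ and $\lambda=W/\eta$. Let $G$ be the Max Cut instance. Setting $x_{j^\pm}=\pm x_j$ in Lemma 4.1 gives
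$$\mathrm{sos}_D(G)\ge\frac12+\frac{1+\lambda W}{2(1+\lambda)W}.\tag{2}$$

Take an $\mathrm{sdp}_I$ solution for a folding onto at most $\delta n$ vertices, and pull it back to $G$. Let $Y$ be its set of leaf vectors. Write the vectors of $j^\pm$ as $b_j\pm\theta_j$, so that $\|b_j\|^2+\|\theta_j\|^2=1$.

By Lemma 4.3 and part 3 of Theorem 4.4, $\hat\rho\ge(\kappa/4-\eta)/3\ge\kappa/24$. Using part 1,
$$2\eta\le\hat\rho^{\,2}\le\frac1n\sum_i\|y_i-L_i(\theta)\|^2\le2+\eta-2Q .$$
Thus $Q\le1-\eta/2$.

Now sum the negated inner products over the edges of $G$, with unnormalized weights. The leaf edges contribute at most $Q+\sum_j\pi_j\|b_j\|$. The edge $j^+j^-$ contributes $\lambda\pi_j(1-2\|b_j\|^2)$. Since $\|b_j\|-2\lambda\|b_j\|^2\le1/(8\lambda)$, the total is at most
$$Q+\lambda W+\frac{W}{8\lambda}\le1+\lambda W-\frac{3\eta}8 .$$
Comparing with (2) proves the theorem with $\varepsilon=\eta/(8(1+\lambda)W)$. ∎

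*Proof of Theorem 1.4:* Take $d=4$ and $f(a)=(-1)^{a_1a_2}$, so that every $|w_\alpha|$ equals $1/2$. Assume $\varepsilon<1$ and set $\eta=\varepsilon$. The Max 2-Lin(2) instance $G$ has objective $\frac12+\frac Q4$, so Lemma 4.1 gives $\mathrm{sos}_D(G)\ge3/4$.

Half the sum of four random signs has expected absolute value $3/4$. Choosing the hubs at random and each leaf optimally therefore gives $\mathrm{opt}(G)\ge11/16$.

Take a degree-24 solution for a folding onto at most $\delta n/\log n$ variables. Let $Y$ be its set of vectors and $\theta$ the pulled-back hub vectors. Fix the four hubs and the first sign of a scope. For each of the eight choices of the other signs, select a variable whose vector maximizes the inner product with $L_\omega(\theta)$.

At most twelve variables are involved, so their moments come from a true distribution. For every Boolean $x$, the average of $|L_\omega(x)|$ over the eight choices is $3/4$. Hence $\mathbb E\max_{y\in Y}\langle y,L_\omega(\theta)\rangle\le3/4$. Part 2 of Theorem 4.4 gives $Q\le3/4+\varepsilon$, so the value is at most $11/16+\varepsilon$. ∎

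## 5. Counting & Compression

We prove Theorem 4.4 in two steps. Counting approximate Gram matrices handles about $n/\log n$ arbitrary vectors, which gives parts 1 and 2. For part 3 we count only the hub vectors, and compress $Y$ into a subset of the sample.

The first step uses a standard consequence of the Johnson–Lindenstrauss lemma [9]; see [1] for sharp bounds. A proof is in Appendix 7.2.

**Lemma 5.1:** For every $\gamma\in(0,1)$ there is $C$ with the following property. For $M\ge2$, the $M$-tuples of Euclidean vectors of norm at most 1 split into at most $\exp(CM\log M)$ classes, and two tuples in one class have Gram matrices that differ by at most $\gamma$ in each entry.

*Proof of Theorem 4.4, parts 1 and 2:* Pad $Y$ by repetition to length $\lfloor\delta n/\log n\rfloor$. Apply Lemma 5.1 to the tuples $(\theta,Y)$ with $\gamma=\eta/(3d)$. There are at most $\exp((C\delta+o(1))n)$ classes.

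Both functions of $\omega$ in the statement are bounded by $d$ in absolute value, and they change by at most $d\gamma=\eta/3$ within a class. Fix one representative of each class. By Hoeffding's inequality, its empirical and true means differ by more than $\eta/3$ with probability at most $2e^{-c_1n}$, where $c_1>0$ depends only on $\eta$ and $d$.

For small $\delta$ we may take a union bound over the classes. This proves part 2. It also proves part 1, because $\mathbb E\|L_\omega(\theta)\|^2=\frac1p\sum_j\|\theta_j\|^2\le1$. ∎

For the second step, put $\xi=\eta/4$. Apply Lemma 5.1 to $\theta$ alone with $\gamma=\xi^2/(4d)$, and fix a representative of each class. There are $e^{o(n)}$ classes, since $p\log p=o(n)$. Within a class, $\|L_\omega(\theta)-L_{\omega'}(\theta)\|^2$ changes by at most $(2W)^2\gamma\le\xi^2$. So the distance itself changes by at most $\xi$.

A *description* consists of:
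- a representative $\theta'$;
- a nonempty set $S\subseteq[n]$ with $|S|\le\delta n$;
- numbers $r_i\in\xi\mathbb Z\cap[0,\sqrt d+2]$ for $i\in S$.

Together with the scopes indexed by $S$, a description defines a function
$$F(\omega)=\min_{i\in S}\big(\|L_\omega(\theta')-L_i(\theta')\|+r_i\big)\ \in[0,5\sqrt d].$$

**Lemma 5.2:** If $\delta$ is small enough, then with high probability every description satisfies $\mathbb EF^2\le\hat{\mathbb E}F^2+\xi^2$.

*Proof:* Assume $\delta\le\xi^2/(50d)$. Fix a description and condition on the scopes indexed by $S$. Then $F$ is fixed, and the remaining scopes, at least $n/2$ of them, are independent and uniform. By Hoeffding's inequality, except with probability $e^{-c_2n}$,
$$\mathbb EF^2\le\frac1{n-|S|}\sum_{i\notin S}F(\omega_i)^2+\frac{\xi^2}2\le\hat{\mathbb E}F^2+25d\delta+\frac{\xi^2}2\le\hat{\mathbb E}F^2+\xi^2 .$$
Here $c_2>0$ depends only on $\xi$ and $d$.

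With $K=1+(\sqrt d+2)/\xi$, the number of descriptions is at most $e^{o(n)}(eK/\delta)^{\delta n}$. This is less than $e^{c_2n/2}$ for small $\delta$ and large $n$, so a union bound applies. ∎

*Proof of Theorem 4.4, part 3:* Given $\theta$ and $Y$, assign each $i\in[n]$ to a point of $Y$ nearest to $L_i(\theta)$, and let $e_i$ be the distance between them. From each nonempty cluster, put into $S$ one index with the least $e_i$. Let $r_i$ be $e_i$ rounded up to a multiple of $\xi$, and let $\theta'$ represent the class of $\theta$. This is a description, because $|S|\le|Y|\le\delta n$.

For every scope $\omega$, the triangle inequality for norms gives
$$\mathrm{dist}(L_\omega(\theta),Y)\le\min_{i\in S}\big(\|L_\omega(\theta)-L_i(\theta)\|+e_i\big)\le F(\omega)+\xi .$$
If $j\in[n]$ lies in the cluster of $i\in S$, then $e_i\le e_j$, and so
$$F(\omega_j)\le(e_j+e_i+\xi)+(e_i+\xi)\le3e_j+2\xi .$$
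Combining these two bounds with Lemma 5.2,
$$\rho\le(\mathbb EF^2)^{1/2}+\xi\le(\hat{\mathbb E}F^2)^{1/2}+2\xi\le3\hat\rho+4\xi=3\hat\rho+\eta .$$
This completes the proof. ∎

## 6. Folding General CSPs

A *relaxation* of $\Lambda$ assigns to each finite set $V$ a set $K_V$ of *pseudo-solutions*. A pseudo-solution is a function giving a payoff in $[0,1]$ to every possible constraint on $V$. We require three properties.

- **(R1)** The payoff function of every assignment in $[q]^V$ belongs to $K_V$.
- **(R2)** If $\phi:V\to U$ and $\mu\in K_U$, then the pullback $C\mapsto\mu(\phi(C))$ belongs to $K_V$.
- **(R3)** Pseudo-solutions on disjoint sets $V$ and $U$ have a common extension in $K_{V\sqcup U}$.

The value of the relaxation is
$$R(\mathcal P)=\sup_{\mu\in K_V}\ \mathop{\mathbb E}_{C\sim\mathcal P}\mu(C).$$
It is 1-Lipschitz in $\|\cdot\|_1$, and by (R2) it cannot increase under folding. Fixed levels of the Sherali–Adams, $\mathrm{SA}^+$ and sum-of-squares hierarchies are tractable relaxations. For (R3), take the product of the two solutions. The true optimum is also a relaxation, and it folds, so tractability cannot be dropped from Theorem 1.5.

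**Lemma 6.1:** For every relaxation $R$, every $m$ and every $\gamma>0$, the payoffs of $\Lambda$ extend to a finite alphabet $B\supseteq[q]$ so that the following holds. For every instance $\mathcal P$, the instance $\mathcal P^*$ with the extended payoffs satisfies
$$R_m(\mathcal P)-\gamma\le\mathrm{opt}(\mathcal P^*)\le R(\mathcal P),\qquad \mathrm{sdp}(\mathcal P^*)\ge\mathrm{sdp}(\mathcal P).$$
If $R=\mathrm{SA}_r^+$, then also $\mathrm{SA}_r^+(\mathcal P^*)\le\mathrm{SA}_r^+(\mathcal P)$.

*Proof:* The set $K_{[m]}$ lies in a finite-dimensional cube, so it has a finite $\gamma$-net $\mu_1,\dots,\mu_T\in K_{[m]}$ in the maximum norm. Let $B=[q]\sqcup([m]\times[T])$. By (R1)–(R3), some $\nu\in K_B$ restricts to the identity assignment on $[q]$ and to $\mu_j$ on $[m]\times\{j\}$ for each $j$. Extend each payoff $P$ by
$$P^*(b_1,b_2,\dots)=\nu(P;b_1,b_2,\dots).$$
Since $P^*=P$ on $[q]$, we have $\mathrm{sdp}(\mathcal P^*)\ge\mathrm{sdp}(\mathcal P)$.

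An assignment for $\mathcal P^*$ is a map $\phi:V\to B$, and its value is that of the pullback of $\nu$. Hence $\mathrm{opt}(\mathcal P^*)\le R(\mathcal P)$. Conversely, a pseudo-solution for a folding into $[m]$ is within $\gamma$ of some $\mu_j$. Mapping $V$ into $[m]\times\{j\}$ shows that $\mathrm{opt}(\mathcal P^*)\ge R_m(\mathcal P)-\gamma$.

Now let $R=\mathrm{SA}_r^+$, and let $\nu$ be realized by vectors $v_0,v_{b,a}$ and local distributions $\nu_U$. Take an $\mathrm{SA}_r^+$ solution for $\mathcal P^*$, with vectors $u_0,u_{i,b}$ and local distributions $\lambda_S$. For $|S|\le r$, draw $\phi\sim\lambda_S$, then draw $x\sim\nu_{\phi(S)}$, and output $x\circ\phi\in[q]^S$.

These distributions agree on intersections. They satisfy (1) with the vectors $u_0\otimes v_0$ and $\sum_bu_{i,b}\otimes v_{b,a}$, as one sees by expanding the inner products. The expected payoff of each constraint is unchanged, so we obtain a solution for $\mathcal P$ of the same value. ∎

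*Proof of Theorem 1.5:* Put $c=\mathrm{sdp}(\mathcal G)$ and $s=R(\mathcal G)$. If $c\le s+\varepsilon$, take $\mathcal P=\mathcal G$.

Otherwise, apply Lemma 6.1 with $\gamma=\varepsilon/2$, and let $\Gamma$ be the extended CSP. Every $\Gamma$-instance has the form $\mathcal P^*$. We have $\mathrm{sdp}(\mathcal G^*)\ge c$ and $\mathrm{opt}(\mathcal G^*)\le s$, so Theorem 3.3 applies to $\Gamma$ with error $\varepsilon/2$. By Lemma 6.1, it suffices to find $\mathcal P$ with
$$R(\mathcal P)\ge c-\varepsilon\qquad\text{and}\qquad\mathrm{opt}(\mathcal P^*)\le s+\varepsilon/2.\tag{3}$$

In case (i), part 1 of Theorem 3.3 and the last assertion of Lemma 6.1 provide such an instance.

In case (ii), suppose that no instance satisfies (3). Then $\mathrm{opt}(\mathcal P^*)\le s+\varepsilon/2$ implies $R(\mathcal P)<c-\varepsilon$. On the other hand, $\mathrm{opt}(\mathcal P^*)\ge c-\varepsilon/2$ implies $R(\mathcal P)\ge c-\varepsilon/2$. Approximating $R$ to within $\varepsilon/5$ distinguishes these cases in polynomial time. By part 2 of Theorem 3.3, this contradicts $\mathrm P\ne\mathrm{NP}$. ∎

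*Proof of Corollary 1.6:* For all $m$ and $\mathcal G$, Theorem 1.5 gives
$$\sup_{\mathcal P}\,(R(\mathcal P)-R_m(\mathcal P))\ge\mathrm{sdp}(\mathcal G)-R(\mathcal G),$$
which proves part 1. The upper bound in part 2 follows by applying the theorem to all $\mathcal G$ with $\mathrm{sdp}(\mathcal G)\ge c+\varepsilon$.

For the lower bound, suppose $R(\mathcal P)\ge c$, so that $\mathrm{sdp}(\mathcal P)\ge c$. With $\mathcal P'$ and $\phi$ from Theorem 3.1,
$$R(\mathcal P/\phi)\ge R(\mathcal P'/\phi)-\varepsilon\ge S_R(c-\varepsilon)-\varepsilon ,$$
as required. ∎

## 7. Appendix

### 7.1. Choice of Weights

*Proof of Lemma 4.2:* For $u\in\mathbb R^d$, let $\nu_u$ be the empirical distribution of the entries of $\sqrt d\,u$. Let $\mathcal W_2$ be the quadratic Wasserstein distance on the line. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments. Limits of random quantities below are in probability as $d\to\infty$, unless stated otherwise.

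Choose $f$ uniformly at random. Two distinct characters agree on exactly half of the points. So for $\alpha\ne\alpha'$, the pair $\sqrt d\,(w_\alpha,w_{\alpha'})$ is distributed as $(X+X',X-X')/\sqrt2$, where $X,X'$ are independent normalized sums of $d/2$ signs. This pair tends in distribution to two independent standard Gaussians.

Consequently, for bounded continuous $\psi$, the mean of $\int\psi\,d\nu_w$ tends to the Gaussian mean of $\psi$, and its variance tends to zero. The second moment of $\nu_w$ is exactly 1. Therefore $\mathcal W_2(\nu_w,N(0,1))\to0$.

Let $v_1,\dots,v_\ell$ be unit vectors violating $I$. Draw independent standard Gaussian vectors $g_\alpha$, and let $\tilde u_a\in\mathbb R^d$ have entries $\langle g_\alpha,v_a\rangle/\sqrt d$. By the law of large numbers,
$$\langle\tilde u_a,\tilde u_b\rangle\to\langle v_a,v_b\rangle,\qquad\mathcal W_2(\nu_{\tilde u_a},N(0,1))\to0 .$$

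Let $u_a$ be the permutation of $w$ whose entries are in the same order as those of $\tilde u_a$. The monotone coupling is optimal on the line, so $\|u_a-\tilde u_a\|=\mathcal W_2(\nu_w,\nu_{\tilde u_a})\to0$. Hence $\langle u_a,u_b\rangle\to\langle v_a,v_b\rangle$. For large $d$, some outcome therefore violates $I$ by a positive amount. ∎

### 7.2. Counting Gram Matrices

*Proof of Lemma 5.1:* Apply the Johnson–Lindenstrauss lemma to the $M$ vectors and the origin. It gives vectors of norm at most 2, in dimension $h=O(\gamma^{-2}\log M)$, whose inner products are within $\gamma/4$ of the original ones.

Round these vectors to a fixed $\gamma/16$-net of the ball of radius 2, which has $(O(1/\gamma))^h$ points. This changes inner products by at most another $\gamma/4$. Classify each tuple by its rounded image. There are $(O(1/\gamma))^{hM}\le\exp(CM\log M)$ classes, and two Gram matrices in one class differ by at most $\gamma$ in each entry. ∎
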